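# Nonsmooth Implicit Differentiation in Banach Spaces without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The conservative implicit function theorem of Bolte, Le, Pauwels and Silveti-Falls justifies the formal differentiation of finite systems of nonsmooth equations. It produces a solution when the generalized Jacobian is convex and has invertible blocks. We remove the restriction to finite dimension and replace convexity by a deformation condition, which is strictly weaker already in the plane. The resulting theorem gives existence, uniqueness and an implicit calculus. We determine its range exactly: it holds in a Banach space if and only if that space has the Radon–Nikodym property. We also show that the direct transcription of the finite-dimensional theorem, with weakly closed Jacobians, is false in every infinite-dimensional Hilbert space. Applications include equilibrium layers acting on functions and the adjoint method for nonsmooth quasilinear obstacle problems.

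## 1 Introduction

**Implicit models.** Equilibrium networks [3], functional bilevel problems [4] and control problems all define a state $y$ from a parameter $x$ through an equation $F(x,y)=0$. In practice one differentiates the state by solving a linearized equation, even when $F$ involves relu activations or projections.

For finitely many unknowns, Bolte, Le, Pauwels and Silveti-Falls [1] justified this with the conservative Jacobians of [2]. Let $J_F$ be a conservative Jacobian of $F$, with elements $[A\ B]$. If the blocks $B$ are invertible, the matrices $-B^{-1}A$ form a conservative Jacobian of any locally Lipschitz solution [1, Theorem 2]. If $J_F$ is also convex at a zero of $F$, such a solution exists nearby [1, Corollary 1].

Later work treats monotone inclusions [5], flows of ordinary differential equations [6], rates of approximation [7] and value functions [8]. In all of it, conservative Jacobians are sets of matrices.

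**The obstacle of dimension.** Scalar path differentiability has antecedents in the work of Valadier [9] and of Borwein and Moors [10]. For vector values, the closed graph axiom of [2] is a difficulty. Bounded sets of operators on a Hilbert space are relatively compact in the weak operator topology, but products and inverses are discontinuous in that topology. Implicit function theorems in Banach spaces do exist for semismooth maps [11]. However, semismoothness of the relu on Lebesgue spaces requires a gap between the exponents of the domain and the target [12].

**The obstacle of convexity.** The existence proof in [1] rests on Clarke's theorem [13], and thus on a mean value theorem involving convex hulls. Extensions to Banach spaces such as [14] also use convex sets of operators. The outputs of backpropagation need not form a convex set, and their convex hull may contain singular operators.

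In $\mathbb R^m$, degree theory offers alternatives. Gowda [17] uses coherent orientation and a topological index for semismooth maps. Kojima and Saigal [15] and Kovalev and Onninen [16] prove invertibility when the Jacobians can be joined to a fixed matrix by segments of invertible matrices, for piecewise smooth and for quasiregular maps respectively. These tools are unavailable for general Lipschitz maps in infinite dimension.

**Main contributions:**

— We define conservative Jacobians between Banach spaces and extend the implicit calculus of [1] to them (Theorem 1). For Hilbert targets, the definition is forced by the chain rule (Proposition 3).

— We prove a local and global implicit function theorem without convexity (Theorem 2). In finite dimension it contains [1, Corollary 1], and its hypothesis is strictly weaker than the segment condition. The proof is the classical method of continuity, with the a priori estimate supplied by conservativity.

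— We characterize the spaces in which the theorem holds, and those in which its weak version holds (Theorem 4).

— We apply the theorem to equilibrium layers and obstacle problems, with no gap between exponents and no compactness assumption.

**Definitions and notations.** Throughout, $X,Y,Z$ are real Banach spaces and $\mathcal L(X,Z)$ is the space of bounded operators. Products carry the sum norm. Elements of $\mathcal L(X\times Y,Z)$ are written $[A\ B]$.

A *curve* is an absolutely continuous map on $[0,1]$ that is differentiable almost everywhere. It is then the Bochner integral of its derivative.

A space $Y$ has the *Radon–Nikodym property* (RNP) if every absolutely continuous map $[0,1]\to Y$ is a curve. If $Y$ fails the RNP, some Lipschitz map $[0,1]\to Y$ is nowhere differentiable [18, Theorem 5.21]. Reflexive spaces and separable duals have the RNP. A space has the *Schur property* if its weakly convergent sequences converge in norm.

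## 2 Implicit differentiation in Banach spaces

Proofs for this section are in Appendix A.

**Conservativity.** We merge the closed graph axiom and the chain rule into one condition.

**Definition 1.** Let $U\subset X$ be open and $F:U\to Z$ locally Lipschitz. Let $J:U\rightrightarrows\mathcal L(X,Z)$ be locally bounded with nonempty values. We call $J$ a *conservative Jacobian* of $F$ if, for every curve $\gamma$ in $U$ and almost every $t$, the map $F\circ\gamma$ is differentiable at $t$ and

$$
M_k\dot\gamma(t)\longrightarrow (F\circ\gamma)'(t)\quad\text{whenever } p_k\to\gamma(t)\text{ and } M_k\in J(p_k). \tag{1}
$$

The convergence is in norm, and $F$ is then called *path differentiable*. If the convergence in (1) is only weak, we say *weakly conservative* and *weakly path differentiable*.

Constant sequences in (1) give the usual chain rule

$$
(F\circ\gamma)'(t)=M\dot\gamma(t)\quad\text{for all } M\in J(\gamma(t)). \tag{2}
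$$

Conservativity is a local property. It passes to every submap of $J$ with nonempty values, for instance to the single operator that a program returns at each point.

**Proposition 1 (Comparison with closed graphs).** Let $Z$ be reflexive. Then $J$ is weakly conservative if and only if the closure of its graph, for the norm topology on $X$ and the weak operator topology, satisfies (2) almost everywhere along every curve. In particular, in finite dimension, $J$ is conservative if and only if its graph closure is conservative in the sense of [1, 2].

Weak conservativity is therefore the direct transcription of the usual definition. The next two results explain why we use the stronger notion.

**Proposition 2 (Calculus).** The derivative of a $C^1$ map and the subdifferential of a continuous convex function are conservative. Sums and concatenations of conservative Jacobians are conservative. If $J_F$ and $J_H$ are conservative, then $p\rightrightarrows J_H(F(p))J_F(p)$ is conservative for $H\circ F$.

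**Proposition 3 (The definition is forced).** Let $Z$ be a Hilbert space and let $J$ be weakly conservative for $F:U\to Z$. Suppose that $p\rightrightarrows D(F(p))J(p)$ is conservative for $\varphi\circ F$ whenever $D$ is conservative for a function $\varphi:Z\to\mathbb R$. Then $J$ is conservative.

**The implicit calculus.** In the next two theorems, $O\subset X\times Y$ is open and $F:O\to Z$ has a conservative Jacobian $J_F$. The space $X$ is arbitrary.

**Theorem 1 (Implicit differentiation).** Assume that $Y$ has the RNP. Let $U\subset X$ be open and let $G:U\to Y$ be locally Lipschitz, with graph in $O$ and $F(x,G(x))=0$. Assume that $B$ is invertible for every $[A\ B]\in J_F(x,G(x))$, with $\|B^{-1}\|$ bounded locally uniformly in $x$. Then

$$
J_G:x\rightrightarrows\{-B^{-1}A:\ [A\ B]\in J_F(x,G(x))\} \tag{3}
$$

is a conservative Jacobian of $G$.

For closed Jacobians in finite dimension, the bound on $B^{-1}$ is automatic and we recover [1, Theorem 2].

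**Existence without convexity.** Invertibility alone does not produce a solution. The equation $|y|=x$ has none for $x<0$, although one may take $B\in\{-1,1\}$ everywhere. We use the following condition.

**Definition 2.** A bounded set $\mathcal B\subset\mathcal L(Y,Z)$ is *deformable* if there are $c>0$ and norm-continuous paths $P_t\in\mathcal L(Z,Z)$ and $Q_t\in\mathcal L(Y,Z)$, $t\in[0,1]$, such that $P_0=0$, $Q_0$ is invertible, $(P_1,Q_1)=(I,0)$, and

$$
\|(P_tB+Q_t)v\|\ge c\|v\|\qquad\text{for all } B\in\mathcal B,\ t\in[0,1],\ v\in Y. \tag{4}
$$

The choice $P_t=tI$, $Q_t=(1-t)B_0$ gives the *segment condition*. It holds when $\mathcal B$ is convex and uniformly invertible, with any $B_0\in\mathcal B$. It also holds, with $B_0=I$, when $\sup_{B\in\mathcal B}\|B-I\|<1$.

**Theorem 2 (Implicit function theorem without convexity).** Assume that $Y$ has the RNP and that

$$
\mathcal B=\{B:\ [A\ B]\in J_F(p),\ p\in O\}
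$$

is deformable. Then every $B\in\mathcal B$ is invertible with $\|B^{-1}\|\le 1/c$, and the following hold.

(a) Every zero of $F$ has a neighborhood $U\times V$ in which the zero set of $F$ is the graph of a Lipschitz map $G:U\to V$.

(b) If $O=U\times Y$, then $F(x,y)=0$ has exactly one solution $y=G(x)$ for every $x\in U$, and $G$ is locally Lipschitz.

In both cases $G$ is path differentiable, with conservative Jacobian (3).

In finite dimension, the hypothesis can be checked at a single point.

**Corollary 1.** Let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ have a conservative Jacobian $J_F$ with closed graph, and let $F(\hat p)=0$. Suppose that there are continuous paths of matrices with $P_0=0$, $(P_1,Q_1)=(I,0)$ and

$$
\det(P_tB+Q_t)\ne0\qquad\text{for all } t\in[0,1],\ [A\ B]\in J_F(\hat p).
$$

Then conclusion (a) and formula (3) hold near $\hat p$.

**Example 1 (Strictness in the plane).** Consider the equation $\Phi(y)=x$ near the origin.

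(a) Take the residual network $\Phi(y)=\big(y_1+|y_2+|y_1||,\ y_2+|y_1|\big)$. Its limiting Jacobians at $0$ are

$$
\begin{pmatrix}1+ss'&s'\\ s&1\end{pmatrix},\qquad s,s'\in\{-1,1\}.
$$

They have determinant $1$ and positive trace, so the segment condition holds with $B_0=I$. The two matrices with $ss'=-1$ average to $\operatorname{diag}(0,1)$. Every convex-valued conservative Jacobian contains the Clarke Jacobian [1, Theorem 1], so [1, Corollary 1] does not apply.

(b) Identify $\mathbb R^2$ with $\mathbb C$. Let $\lambda$ be a smooth periodic function whose range is the arc $S=\{e^{(1+i)s}:0\le s\le2\pi\}$, and set

$$
\Phi(y)=\lambda\big(\log\log(1/|y|)\big)\,y,\qquad \Phi(0)=0.
$$

This map is Lipschitz near $0$ and smooth away from $0$. Its limiting Jacobians at $0$ are the multiplications by elements of $S$.

The set $S$ is deformable. Indeed, choose a path $\mu_t$, $t\in(0,1]$, in $\mathbb C\setminus S$ with $\mu_1=0$ and $\mu_t=1/t$ for small $t$. Then take $P_t=t$ and $Q_t=-t\mu_t$, with $Q_0=-1$.

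The segment condition fails for every invertible $B_0$. Writing $B_0v=av+b\bar v$, we have $\det(z+sB_0)=|z+sa|^2-s^2|b|^2$ for $z\in S$. This is positive at $s=0$. Since $S$ meets every ray from the origin, it is nonpositive for some $z\in S$ and $s>0$, so it vanishes somewhere.

## 3 Nonsmooth implicit models in function spaces

Proofs for this section are in Appendix B.

**Pointwise nonlinearities.** Let $\Omega$ be a finite measure space and $1<p<\infty$. The next result lifts every finite-dimensional path differentiable map with suitable growth to $L^p$. Its use of Fubini's theorem parallels the integration rule of [19].

**Proposition 4 (Superposition).** Let $\sigma:\mathbb R^q\times\mathbb R^a\to\mathbb R^b$ have a conservative Jacobian $J_\sigma$ with closed graph. Assume that, for $\theta$ in bounded sets,

$$
\|A\|\le C(1+|z|),\qquad \|B\|\le C\qquad\text{for all }[A\ B]\in J_\sigma(\theta,z).
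$$

Then $N(\theta,u)=\sigma(\theta,u(\cdot))$ is path differentiable from $\mathbb R^q\times L^p(\Omega;\mathbb R^a)$ to $L^p(\Omega;\mathbb R^b)$. A conservative Jacobian consists of the operators

$$
(\delta\theta,\delta u)\mapsto A(\cdot)\delta\theta+B(\cdot)\delta u(\cdot),
$$

where $[A\ B]$ ranges over the measurable selections of $J_\sigma(\theta,u(\cdot))$.

**Equilibrium layers.** Let $Y=L^2(\Omega;\mathbb R^a)$. Let $\sigma:\mathbb R^a\to\mathbb R^a$ have a closed conservative Jacobian with values in a compact set $\mathcal S$ of matrices. Denote by $\mathcal W$ the set of $W\in\mathcal L(Y,Y)$ for which there is $c>0$ with

$$
\|v-tDWv\|\ge c\|v\|\quad\text{for all } v\in Y,\ t\in[0,1]\text{ and measurable } D:\Omega\to\mathcal S.
$$

**Proposition 5 (Equilibrium layers).** The set $\mathcal W$ is open. For $(W,b)\in\mathcal W\times Y$, the equation $z=\sigma(Wz+b)$ has a unique solution. The solution map has a conservative Jacobian formed by the operators

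$$
(\delta W,\delta b)\mapsto(I-DW)^{-1}D(\delta W\,z+\delta b),
$$

where $D$ is a measurable selection of $J_\sigma(Wz+b)$.

When $\Omega$ is a point, $W\in\mathcal W$ means that no matrix $DW$ with $D\in\mathcal S$ has an eigenvalue in $[1,\infty)$. No contraction, monotonicity or convexity is required.

**Obstacle problems.** Let $\Omega\subset\mathbb R^d$ be open and bounded. Equip $H=H_0^1(\Omega)$ with $\langle u,v\rangle=\int\nabla u\cdot\nabla v$, and let $P_K$ be the projection onto $K=\{u\ge0\}$. For $u\in K$, set

$$
E_u=\overline{\{h\in H:\ |h|\le Cu\text{ a.e. for some } C>0\}}.
$$

This is the space of variations carried by the set where the constraint is inactive. Let $\Pi_u$ be the orthogonal projection onto $E_u$.

**Proposition 6 (The obstacle projection).** The map $a\mapsto\Pi_{P_K(a)}$ is a conservative Jacobian of $P_K$.

For this projection, directional derivatives are due to Mignot [20], and generalized derivatives were described by Rauls and Wachsmuth [21]. Our proof uses the order structure of $P_K$, as Christof and Wachsmuth [22] do to prove semismoothness for data in Lebesgue spaces. We can now treat nonsmooth quasilinear operators with data in $H^{-1}$.

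**Proposition 7 (Quasilinear obstacle problems).** Let $\sigma:\mathbb R^q\times\mathbb R^d\to\mathbb R^d$ be as in Proposition 4. Assume that its blocks satisfy $\xi\cdot B\xi\ge m|\xi|^2$, with $m>0$ uniform for bounded $\theta$. Then, for $(\theta,f)\in\mathbb R^q\times H^{-1}$, there is a unique $u\in K$ with

$$
\int\sigma(\theta,\nabla u)\cdot\nabla(k-u)\ge f(k-u)\quad\text{for all } k\in K.
$$

The solution map is path differentiable with values in $H$. A conservative Jacobian consists of the maps $(\delta\theta,\delta f)\mapsto\delta u$ defined by

$$
\delta u\in E_u,\qquad\int(A\,\delta\theta+B\nabla\delta u)\cdot\nabla h=\delta f(h)\quad\text{for all } h\in E_u, \tag{5}
$$

where $[A\ B]$ is a measurable selection of $J_\sigma(\theta,\nabla u)$. The same holds without the obstacle, with $K=E_u=H$.

Transposing (5) gives the adjoint method. Let $\xi$ belong to a conservative gradient of a loss at $u$. Solve for $\pi\in E_u$ in $\int B\nabla h\cdot\nabla\pi=\xi(h)$, $h\in E_u$. Then $(-\int A^T\nabla\pi,\ \pi)$ is a selection of a conservative gradient of the reduced loss. If only finitely many parameters are trained, it is the true gradient almost everywhere, by Proposition 1 and [2, Theorem 1].

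## 4 Gradient methods for implicit models

Let $X$ be a Hilbert space and $\ell=\frac1N\sum_{i=1}^N\ell_i$. Assume that each $\ell_i:X\to\mathbb R$ has a conservative gradient with a selection $d_i$, obtained for example from Section 3 and Proposition 2. Set $d=\frac1N\sum_i d_i$ and

$$
\bar D(w)=\bigcap_{r>0}\overline{\operatorname{conv}}\,\{d(w'):\ \|w'-w\|<r\}.
$$

Fix $w_0$, draw independent uniform indices $I_k$, and iterate $w_{k+1}=w_k-\alpha_kd_{I_k}(w_k)$.

**Theorem 3 (Stationarity).** Let $\alpha_k>0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Almost surely, if $(w_k)$ is relatively compact, then every minimizer $\bar w$ of $\ell$ over the set of accumulation points satisfies $0\in\bar D(\bar w)$.

The proof, in Appendix C, follows the differential inclusion method [23]. The conclusion is weaker than that of [1, Theorem 3], which uses definability.

## 5 Pathologies and the exact range of the theorem

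Consider the simplest instance of Theorem 2: a map $F:(0,1)\times Y\to Y$ whose blocks satisfy $\|B-I\|\le\frac12$. Then $y\mapsto y-F(x,y)$ is a contraction, so there is a unique implicit function $G$.

**Theorem 4 (Characterization of the admissible spaces).** Let $Y$ be a Banach space.

(a) $G$ is path differentiable for every such $F$ with a conservative Jacobian if and only if $Y$ has the RNP.

(b) $G$ is weakly path differentiable for every such $F$ with a weakly conservative Jacobian if and only if $Y$ has both the RNP and the Schur property.

The counterexamples are constructed in Appendix D. By (a), Theorems 1 and 2 fail in $L^1[0,1]$, $C[0,1]$ and $c_0$. By (b) and Proposition 1, the direct transcription of [1, Theorem 2] fails in every infinite-dimensional reflexive space. The weak version does hold in $\ell^1$.

## 6 Conclusion and future work

The conservative implicit function theorem extends to exactly those state spaces that have the Radon–Nikodym property, and it does not need convex Jacobians. Deformability is a sufficient condition, and we do not claim that it is necessary. It remains open to characterize the sets of operators that force local invertibility. Another question is to find a substitute for definability in function spaces that would make every accumulation point in Theorem 3 critical.

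## Appendix A. Results from Section 2

We repeatedly use two facts. A curve has zero derivative almost everywhere on the preimage of a countable set. At a time where $\dot\gamma(t)=0$, condition (1) holds for every locally Lipschitz $F$ and every $J$.

**Proof of Proposition 1.** Since $Z$ has the RNP, $F\circ\gamma$ is a curve. Fix $t$, and write $v=\dot\gamma(t)$ and $w=(F\circ\gamma)'(t)$. The weak form of (1) says that, for each $\zeta\in Z^*$,

$$
\sup\{|\zeta(Mv-w)|:\ M\in J(p),\ \|p-\gamma(t)\|<r\}\to0\quad\text{as } r\to0.
$$

This implies $Mv=w$ for every $M$ in the graph closure above $\gamma(t)$.

Conversely, suppose that $p_k\to\gamma(t)$, $M_k\in J(p_k)$ and $|\zeta(M_kv-w)|\ge\delta>0$. By reflexivity, the bounded sequence $(M_k)$ has a cluster point $M$ in the weak operator topology. It belongs to the graph closure, and $Mv\ne w$. $\square$

**Proof of Proposition 2.** The claims on $C^1$ maps, sums and concatenations are immediate.

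For a composition, $\eta=F\circ\gamma$ is a curve. Let $t$ satisfy (1) for both $(F,\gamma)$ and $(H,\eta)$. If $p_k\to\gamma(t)$, $M_k\in J_F(p_k)$ and $N_k\in J_H(F(p_k))$, then

$$
N_kM_k\dot\gamma(t)=N_k\big(M_k\dot\gamma(t)-\dot\eta(t)\big)+N_k\dot\eta(t)\longrightarrow(H\circ\eta)'(t),
$$

because $(N_k)$ is bounded.

Let $f$ be convex and continuous, hence locally Lipschitz. Suppose that $\gamma$ and $f\circ\gamma$ have derivatives $v$ and $w$ at $t$, and put $p=\gamma(t)$. Then $f(p+hv)=f(p)+hw+o(h)$. For $p_k\to p$ and $\xi_k\in\partial f(p_k)$, we have $h\,\xi_k(v)\le f(p_k+hv)-f(p_k)$. Letting $k\to\infty$ and then $h\to0$ from both sides gives $\xi_k(v)\to w$. $\square$

**Proof of Proposition 3.** Suppose that $J$ is not conservative along $\gamma$, and write $v=\dot\gamma$, $w=(F\circ\gamma)'$. There are $\delta>0$ and a non-null set $E$ with the following property. For each $t\in E$, there are points $p\to\gamma(t)$ and operators $M\in J(p)$ along which $Mv(t)-w(t)$ tends weakly to $0$ and has norm at least $\delta$.

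The set $\{(\gamma,v,w)(t):t\in E\}$ is separable. Choose $t_k\in E$ so that each of its points is a cluster point of the sequence $(\gamma,v,w)(t_k)$. Inductively choose $p_k$ and $M_k\in J(p_k)$ such that, with $u_k=M_kv(t_k)-w(t_k)$ and $\xi_k=u_k/\|u_k\|$,

$$
\|p_k-\gamma(t_k)\|\le1/k,\qquad\|u_k\|\ge\delta,\qquad|\langle\xi_k,\xi_i\rangle|\le1/k\quad(i<k).
$$

Then $\xi_k\rightharpoonup0$. Define $D(z)=\{0\}\cup\{\xi_k:F(p_k)=z\}$.

This field is conservative for $\varphi=0$. Indeed, the countable set $\{F(p_k)\}$ can be ignored. If $z_j\to z$ with $z$ outside that set, every sequence $\zeta_j\in D(z_j)$ tends weakly to $0$.

Now fix $t\in E$ and a subsequence with $(\gamma,v,w)(t_k)\to(\gamma,v,w)(t)$. Then $p_k\to\gamma(t)$ and

$$
\langle\xi_k,M_kv(t)\rangle=\|u_k\|+\langle\xi_k,w(t_k)\rangle+\langle\xi_k,M_k(v(t)-v(t_k))\rangle\ge\delta-o(1).
$$

So $D(F(\cdot))J(\cdot)$ violates (1) on $E$, a contradiction. $\square$

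**Proof of Theorem 1.** The map $J_G$ is locally bounded with nonempty values. Let $\gamma$ be a curve in $U$. Then $\eta=G\circ\gamma$ is absolutely continuous, hence a curve by the RNP. Moreover, $F$ vanishes along $(\gamma,\eta)$.

Fix $t$ at which (1) holds for $F$ along this curve. Let $x_k\to\gamma(t)$ and $[A_k\ B_k]\in J_F(x_k,G(x_k))$. Since $G(x_k)\to\eta(t)$, we have $A_k\dot\gamma(t)+B_k\dot\eta(t)\to0$ in norm. The inverses $B_k^{-1}$ are bounded, so

$$
-B_k^{-1}A_k\dot\gamma(t)-\dot\eta(t)=-B_k^{-1}\big(A_k\dot\gamma(t)+B_k\dot\eta(t)\big)\longrightarrow0.\qquad\square
$$

**Proof of Theorem 2.** Fix $B\in\mathcal B$. Whenever $P_tB+Q_t$ is invertible, its inverse has norm at most $1/c$ by (4). A Neumann series therefore propagates invertibility from $t=0$ to $t=1$ in steps of fixed size. This proves the first claim.

For (a), shrink $O$ around the given zero so that $F$ is $L$-Lipschitz and $J_F$ is bounded by $L$. Define

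$$
\Theta_t(x,y)=\big(x,\ P_tF(x,y)+Q_ty\big).
$$

Call $t$ *good* if every point of $O$ has an open neighborhood that $\Theta_t$ maps bi-Lipschitzly onto an open subset of $X\times Z$. The time $0$ is good, since $Q_0$ is invertible.

*Step 1: an a priori estimate.* Let $t$ be good and $p\in O$. Let $\Psi$ be the local inverse of $\Theta_t$, restricted to an open ball $\mathbb B$ centered at $\Theta_t(p)$. We claim that $\Psi$ is $\Lambda$-Lipschitz, where

$$
\Lambda=1+c^{-1}\big(1+L\max_{s}\|P_s\|\big).
$$

Let $(x(\tau),z(\tau))$ be an affinely parametrized segment in $\mathbb B$, and let $(x(\tau),y(\tau))$ be its image under $\Psi$. The map $y$ is Lipschitz, hence a curve by the RNP. By (2), for almost every $\tau$ and any $[A\ B]\in J_F(x(\tau),y(\tau))$,

$$
\dot z=P_tA\dot x+(P_tB+Q_t)\dot y.
$$

Hence (4) gives $c\|\dot y\|\le\|\dot z\|+L\|P_t\|\,\|\dot x\|$. Integrating proves the claim. The constant $\Lambda$ depends neither on $t$ nor on $p$.

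*Step 2: continuation.* Choose $h>0$ such that $|s-t|\le h$ implies

$$
\Lambda\big(L\|P_s-P_t\|+\|Q_s-Q_t\|\big)\le\tfrac12.
$$

Let $t$ be good and $|s-t|\le h$. On $\mathbb B$ we have $\Theta_s\circ\Psi=\mathrm{id}+R$, where $R=(\Theta_s-\Theta_t)\circ\Psi$ is $\frac12$-Lipschitz. By the contraction principle, $\mathrm{id}+R$ maps $\mathbb B$ bi-Lipschitzly onto an open set. Thus $\Theta_s$ maps the open neighborhood $\Psi(\mathbb B)$ of $p$ bi-Lipschitzly onto an open set. Since $p$ was arbitrary, $s$ is good.

After finitely many steps, the time $1$ is good. Define $G$ locally by $(x,G(x))=\Theta_1^{-1}(x,0)$. This proves (a).

For (b), fix $x$. Applying (2) on segments shows that $F(x,\cdot)$ is globally Lipschitz, because $\mathcal B$ is bounded. Now call $t$ good if $y\mapsto P_tF(x,y)+Q_ty$ is a bi-Lipschitz bijection from $Y$ onto $Z$. Steps 1 and 2 apply with $X=\{0\}$ and $\mathbb B=Z$. So $F(x,\cdot)$ is bijective. The resulting map $G$ agrees locally with the maps given by (a), hence is locally Lipschitz.

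In both cases, Theorem 1 gives (3). $\square$

**Proof of Corollary 1.** The set $J_F(\hat p)$ is compact, so (4) holds for its blocks with some $c>0$. By upper semicontinuity of $J_F$, it holds with $c/2$ on a neighborhood of $\hat p$. Apply Theorem 2. $\square$

## Appendix B. Results from Section 3

**Proof of Proposition 4.** For bounded parameters, the growth assumption gives

$$
|\sigma(\theta,z)-\sigma(\theta',z')|\le C(1+|z|)|\theta-\theta'|+C|z-z'|.
$$

So $N$ is well defined and locally Lipschitz. The proposed Jacobian is locally bounded, and it is nonempty by the measurable selection theorem.

Let $(\theta,u)$ be a curve. Since $L^p$ has the RNP, $N(\theta,u)$ is also a curve. Take jointly measurable representatives $v(t,\omega)$ and $w(t,\omega)$ of the derivatives of $u$ and $N(\theta,u)$. Put $u(t,\omega)=u(0,\omega)+\int_0^tv(s,\omega)\,ds$. For almost every $\omega$,

$$
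\sigma(\theta(t),u(t,\omega))=\sigma(\theta(0),u(0,\omega))+\int_0^tw(s,\omega)\,ds
$$

holds for all rational $t$, and hence for all $t$ by continuity. The chain rule for $\sigma$ then gives, for almost every $t$,

$$
\max_{M\in J_\sigma(\theta(t),u(t,\omega))}\big|M(\dot\theta(t),v(t,\omega))-w(t,\omega)\big|=0. \tag{6}
$$

The left side is jointly measurable, being an upper semicontinuous function of $(\theta,u,\dot\theta,v,w)$. By Fubini's theorem, for almost every $t$, (6) holds for almost every $\omega$.

Fix such a $t$ at which the derivatives exist. Let $(\theta_k,u_k)\to(\theta(t),u(t))$, and let $M_k$ be measurable selections of $J_\sigma(\theta_k,u_k(\cdot))$. Every subsequence has a further subsequence along which $u_k$ converges almost everywhere and is dominated by an $L^p$ function. Along it, (6) and the closed graph of $J_\sigma$ give $M_k(\dot\theta(t),v(t,\cdot))\to w(t,\cdot)$ almost everywhere. The growth bounds and dominated convergence give convergence in $L^p$, which proves (1). $\square$

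**Proof of Proposition 5.** Since $\mathcal S$ is bounded, the inequality defining $\mathcal W$ persists, with constant $c/2$, on a ball around $W$. By Propositions 2 and 4, the map $F(W,b,z)=z-\sigma(Wz+b)$ has a conservative Jacobian formed by the operators

$$
(\delta W,\delta b,\delta z)\mapsto(I-DW)\delta z-D(\delta W\,z+\delta b).
$$

With $P_t=tI$ and $Q_t=(1-t)I$, we get $P_t(I-DW)+Q_t=I-tDW$. Theorem 2(b) therefore applies over this ball. $\square$

**Proof of Proposition 6.** Write $P=P_K$. Fix $a\in H$ and put $u=P(a)$. We first show that

$$
\Pi_ua=P(a),\qquad\Pi_ub\le P(b)\quad\text{a.e., for every } b\in H. \tag{7}
$$

If $|h|\le Cu$, then $u\pm h/C\in K$, so $\langle u-a,h\rangle=0$. Thus $u-a\perp E_u$. Since $u\in E_u$, the equality in (7) follows.

For the inequality, put $e=\Pi_ub$ and $z=(e-P(b))^+$. Choose $h_k\to e$ with $|h_k|\le C_ku$. The functions $(h_k-P(b))^+$ lie between $0$ and $C_ku$, so they belong to $E_u$. They are bounded in $H$ and converge to $z$ in $L^2$, hence weakly in $H$. Therefore $z\in E_u$, and

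$$
\|z\|^2=\langle e-P(b),z\rangle=\langle b-P(b),z\rangle\le0.
$$

The last inequality holds because $P(b)+z\in K$. So $z=0$, which proves (7).

Let $\gamma$ be a curve. Then $P\circ\gamma$ is a curve too. Fix a time at which they have derivatives $v$ and $w$, and put $a=\gamma(t)$. Since $P$ is Lipschitz, $P(a+sv)=P(a)+sw+o(s)$.

Let $a_k\to a$ and write $\Pi_k=\Pi_{P(a_k)}$. By (7),

$$
s\,\Pi_kv\le P(a_k+sv)-P(a_k)\qquad\text{for all } s\in\mathbb R.
$$

The cone $K$ is weakly closed, so every weak cluster point $\bar w$ of $(\Pi_kv)$ satisfies $s\bar w\le P(a+sv)-P(a)$. Letting $s\to0$ from both sides gives $\bar w=w$. Thus $\Pi_kv\rightharpoonup w$.

The constant sequence $a_k=a$ gives $w=\Pi_{P(a)}v$, so $\langle w,v\rangle=\|w\|^2$. Consequently,

$$
\|\Pi_kv\|^2=\langle\Pi_kv,v\rangle\longrightarrow\|w\|^2.
$$

Weak convergence and convergence of the norms give $\Pi_kv\to w$ in norm. $\square$

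**Proof of Proposition 7.** Identify $H^{-1}$ with $H$. Let $\nabla^*$ be the adjoint of the isometry $\nabla:H\to L^2(\Omega;\mathbb R^d)$. Restrict $\theta$ to a ball and set $\rho=m/C^2$. The variational inequality is equivalent to

$$
F(\theta,f,u):=u-P_K\big(u-\rho(\nabla^*N(\theta,\nabla u)-f)\big)=0.
$$

By Propositions 2, 4 and 6, $F$ has a conservative Jacobian whose blocks in $u$ are $I-\Pi(I-\rho\nabla^*B\nabla)$, where $\Pi$ is an orthogonal projection. Coercivity gives

$$
\|I-\rho\nabla^*B\nabla\|^2\le1-2\rho m+\rho^2C^2=1-m^2/C^2<1.
$$

The blocks are therefore deformable, and Theorem 2(b) applies. At a solution, $\Pi=\Pi_u$, and (3) reads

$$
\delta u=\Pi_u\big(\delta u-\rho(\nabla^*(A\,\delta\theta+B\nabla\delta u)-\delta f)\big).
$$

This is equivalent to (5). Without the obstacle, replace $P_K$ and $\Pi$ by the identity. $\square$

## Appendix C. Results from Section 4

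**Proof of Theorem 3.** Each $w_k$ takes finitely many values, so measurability is automatic. Put $\varepsilon_k=d_{I_k}(w_k)-d(w_k)$. For each integer $R$, the series

$$
\sum_k\alpha_k\varepsilon_k\mathbf 1\{\max_i\|d_i(w_k)\|\le R\}
$$

is a martingale bounded in $L^2$, so it converges almost surely. If the iterates are relatively compact, local boundedness gives an $R$ for which all the indicators equal $1$. Hence $\sum\alpha_k\varepsilon_k$ converges almost surely on that event. Fix such a trajectory.

Let $\tau_k=\sum_{j<k}\alpha_j$, and set $W(\tau)=w_k$ on $[\tau_k,\tau_{k+1})$. Choose $w_{k_n}\to\bar w$ and put $W_n(t)=W(\tau_{k_n}+t)$. Uniformly for $t\in[0,1]$,

$$
W_n(t)=\bar w-\int_0^td(W_n(s))\,ds+o(1).
$$

Along a subsequence, $d(W_n)\rightharpoonup g$ in $L^2([0,1];X)$. Thus $W_n(t)$ converges weakly to $\gamma(t)=\bar w-\int_0^tg$. By relative compactness it converges in norm, so $\gamma(t)$ is an accumulation point of the iterates.

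Mazur's lemma gives $g(t)\in\bar D(\gamma(t))$ almost everywhere. By (1), for almost every $t$, every $\xi\in\bar D(\gamma(t))$ satisfies $\langle\xi,\dot\gamma(t)\rangle=(\ell\circ\gamma)'(t)$. Therefore $(\ell\circ\gamma)'=-\|g\|^2$ almost everywhere. The minimality of $\ell(\bar w)$ forces $g=0$. Hence $\gamma\equiv\bar w$ and $0\in\bar D(\bar w)$. $\square$

## Appendix D. Results from Section 5

Sufficiency in Theorem 4(a) follows from Theorem 2(b). The same holds for Theorem 4(b), since the two forms of (1) coincide in a Schur space. Necessity follows from the two constructions below. In both, $n(y)$ is a fixed selection of the subdifferential of the norm, which is conservative by Proposition 2.

### D.1 Spaces without the Radon–Nikodym property

Let $c:[0,1]\to Y$ be $1$-Lipschitz and nowhere differentiable. We construct a path differentiable equation whose solution is $c$.

Let $c_k$ be the piecewise affine interpolant of $c$ with mesh $2^{-k}$, for $k\ge0$. It is $1$-Lipschitz, and $\|c_k-c\|_\infty\le2^{-k-1}$. Hence $\|c_{k+1}-c_k\|_\infty\le2^{-k}$. Set $\chi(s)=\max(0,\min(1,2-s))$ and, on $(0,1)\times Y$,

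$$
s_k(x,y)=2^{k-2}\|y-c_k(x)\|,\qquad T(x,y)=c_0(x)+\sum_{k\ge0}\chi(s_k(x,y))\big(c_{k+1}(x)-c_k(x)\big).
$$

The series converges uniformly, so $T$ is continuous. On the graph $\Gamma$ of $c$, all the cutoffs equal $1$, so $T(x,c(x))=c(x)$.

*Away from the graph.* Let $r=\|y-c(x)\|>0$. Then $s_k<1$ if $2^kr<3$, and $s_k>2$ if $2^kr>9$. At most two indices fall in between. Near $(x,y)$, the series therefore telescopes, for some $j$, to

$$
T=c_j+\chi(s_j)(c_{j+1}-c_j)+\chi(s_{j+1})(c_{j+2}-c_{j+1}).
$$

Define $J_T$ off $\Gamma$ by differentiating the series formally. Use right derivatives for the $c_k$, use $\chi'=-\mathbf 1_{(1,2)}$, and use $n$ for the norm. By Proposition 2, $J_T$ is conservative off $\Gamma$. Each of the two cutoff terms contributes at most $2^{k-2}2^{-k}=\frac14$ to the $y$-block. So the $y$-block has norm at most $\frac12$, and the $x$-block has norm at most $6$. Set $J_T=\{0\}$ on $\Gamma$.

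The map $T$ is globally Lipschitz. On a segment missing $\Gamma$, integrate the bound on $J_T$. On a segment meeting $\Gamma$, do so before the first and after the last meeting point. The values at those two points are compared using $T=c$ on $\Gamma$.

*On the graph.* Let $\gamma(t)=(x(t),y(t))$ be a curve and $E=\gamma^{-1}(\Gamma)$. Let $t\in E$ be a density point of $E$ at which $\gamma$ is differentiable.

Suppose that $\dot x(t)\ne0$. For small $h$, density provides $s\in E$ with $s-t=h/\dot x(t)+o(h)$. Then $x(s)=x(t)+h+o(h)$, and

$$
c(x(t)+h)=y(s)+o(h)=c(x(t))+h\,\dot y(t)/\dot x(t)+o(h).
$$

This contradicts the choice of $c$. So $\dot x(t)=0$. Since $\|y(s)-y(t)\|\le|x(s)-x(t)|$ for $s\in E$, also $\dot y(t)=0$. Thus (1) holds almost everywhere on $E$, and $J_T$ is conservative.

The map $F(x,y)=y-T(x,y)$ therefore has a conservative Jacobian with $\|B-I\|\le\frac12$. Its implicit function is $G=c$, which is not even weakly path differentiable. The RNP is thus necessary in both (a) and (b).

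### D.2 Spaces without the Schur property

Choose unit vectors $e_k\rightharpoonup0$, a unit vector $e$, and $\zeta\in Y^*$ with $\zeta(e)=1$. Let $C\subset[0,1]$ be a compact nowhere dense set of positive measure containing $0$ and $1$. Let $I_k$ be the components of $[0,1]\setminus C$, and let $S$ be the countable set of their endpoints and midpoints. Put

$$
\varphi_k=\operatorname{dist}(\cdot,\mathbb R\setminus I_k),\qquad g=\sum_k\varphi_ke_k.
$$

The map $g$ is $1$-Lipschitz. Define $J_g(x)=\{\varphi_k'(x+)e_k\}$ on $I_k$, and $J_g(x)=\{0\}$ on $C$.

This Jacobian is weakly conservative. Let $x(t)$ be a curve. Times with $x(t)\in S$ can be ignored, and $g$ is locally affine outside $C\cup S$. On $x^{-1}(C)$, the absolutely continuous function $\|g\circ x\|$ vanishes, so $(g\circ x)'=0$ almost everywhere there. Finally, a sequence converging to a point of $C\setminus S$ visits each $I_k$ only finitely often. The corresponding Jacobians therefore tend weakly to $0$.

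It follows that

$$
F(x,y)=y-g(x)-\tfrac12\|y\|\,e
$$

has a weakly conservative Jacobian with blocks $Bv=v-\frac12n(y)(v)\,e$. These satisfy $\|B-I\|\le\frac12$. The implicit function vanishes on $C$, and on $I_k$ it equals

$$
G(x)=\varphi_k(x)\big(e_k+\tfrac12\lambda_ke\big).
$$

Here $\lambda_k$ is the unique solution of $\lambda_k=\|e_k+\frac12\lambda_ke\|$, so $\lambda_k\ge\frac23$. On the left half of $I_k$, the function $\zeta\circ G$ has slope $\zeta(e_k)+\lambda_k/2$, which is at least $\frac14$ for large $k$.

Suppose that $G$ had a weakly conservative Jacobian $J_G$. By (2), at almost every point of those left halves, each $M\in J_G$ satisfies $\zeta(M)\ge\frac14$. Every point of $(C\setminus S)\cap(0,1)$ is a limit of such points. The weak form of (1) then gives $(\zeta\circ G)'\ge\frac14$ almost everywhere on $C$.

But $\zeta\circ G$ vanishes on $C$, so its derivative vanishes almost everywhere on $C$. Since $C$ has positive measure, this is a contradiction. The Schur property is therefore necessary in (b), which completes the proof of Theorem 4. $\square$
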